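# The Optimal Maximal Relative Error for Genealogical Reconstruction on Random Recursive Trees

Claude

*Autonomous unpublished manuscript*

We study the largest relative error, over all vertices, made when the order of arrival in a random tree of size $n$ is estimated from its shape. Under uniform attachment, the smallest possible expectation of this error is asymptotic to $\frac{e^2}{2\sqrt\pi}\,e^{2\sqrt{\ln n}}(\ln n)^{-5/4}$. Under affine attachment with a fixed, known parameter $a>-1$, it is of order $n^{1/(2a+3)}$. The lower bounds hold for all estimators, and one explicit family of orderings attains both.

## 1 Introduction

### 1.1 Overview and Motivation

A tree that grows one vertex at a time keeps a partial record of its past in its shape. Genealogical reconstruction asks for an ordering of the vertices, computed from the shape, that is close to their order of arrival. Briend et al. [4] measure its quality by a weighted sum of errors.

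Counathe [6] considers each vertex separately. Let $R_i$ be the expected relative error on the vertex that arrived at time $i$. For orderings by subtree size, he gives upper bounds on $R_i$ of order $1+\ln^2(n/i)$ under uniform attachment, and polynomial in $n/i$ under affine attachment. He also obtains the lower bound $\max_iR_i\ge\frac1{24}(1-\frac1n)$ in the uniform model, and an affine analogue. In the uniform model, this bound can only be improved by a constant factor. Indeed, Bäumler, Briend and Jorritsma [3] prove that their Jordan-2 ordering overestimates a given arrival time by a factor $S$ with probability $O((1+\ln S)/S^2)$.

We ask how far such guarantees can be made to hold for all vertices at once. In other words, we move the maximum inside the expectation. For true arrival times $\sigma$ and an estimator $\hat\sigma$, let
$$M(\hat\sigma)=\max_v\frac{|\hat\sigma(v)-\sigma(v)|}{\sigma(v)},\qquad \rho(\hat\sigma)=\max_v\frac{\hat\sigma(v)}{\sigma(v)}.$$
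Then $\rho-1\le M\le\rho$. The bound $\rho\le S$ says that, for every $k$, inspecting the first $Sk$ vertices of the estimated order finds all of the $k$ oldest vertices.

In the uniform model, the works above give a constant lower bound on $\inf\mathbb E[M]$. They give the upper bound $n^{1/3+o(1)}$, by summing the tail estimate of [3] over $i\le n/S$. We know of no better bounds. Theorems 3.1 and 3.3 determine the answer, including its constant:
$$\boxed{\ \inf_{\hat\sigma}\mathbb E[M(\hat\sigma)]\sim S_n:=\frac{e^2}{2\sqrt\pi}\,\frac{e^{2\sqrt{\ln n}}}{(\ln n)^{5/4}}.\ }$$
The lower bound also holds with probability tending to one. In particular, no polylogarithmic guarantee can hold for all vertices simultaneously. For affine attachment with fixed $a>-1$, Theorems 4.2 and 4.3 give
$$\boxed{\ \inf_{\hat\sigma}\mathbb E[M(\hat\sigma)]\asymp n^{1/(2a+3)}.\ }$$
For preferential attachment this is $n^{1/3}$, while the Jordan ordering has risk at least of order $n^{2/3}$.

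A related scale appears in root finding. Under uniform attachment, the smallest set containing the root with probability $1-\varepsilon$ has size $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$, by Bubeck, Devroye and Lugosi [5] and Addario-Berry et al. [1]. Those results concern a single vertex. Our lower bound comes from the first $n^{1-o(1)}$ vertices together, and the finite size of the tree affects both the constant and the power of $\ln n$.

### 1.2 Notations

The tree starts from an edge between the first two vertices. In the uniform model (URRT), each new vertex chooses its parent uniformly. In the affine model (AA), it chooses a vertex of degree $d$ with probability proportional to $d+a$, where $a>-1$. Preferential attachment is the case $a=0$. Set $\gamma=1/(2+a)$ in the AA model and $\gamma=0$ in the URRT model. At time $m$, the descendant subtree of a non-root vertex, if it has size $s$, receives the next vertex with probability
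$$\frac{s-\gamma}{m-2\gamma}.\tag{1}$$

We observe the tree $T$ at time $n$, unrooted and with uniformly random labels. An estimator is a bijection $\hat\sigma$ from its vertices to $[n]$, computed from $T$ and independent randomness. Lower bounds in this setting apply to all label-invariant estimators in the sense of [4, 6]. The estimators we construct are label-invariant.

In a rooted forest, $u\preceq v$ means that $u$ is $v$ or an ancestor of $v$, and $s_u=\#\{v:u\preceq v\}$. When $T$ is rooted at its first vertex, we write
$$A(v)=\{s_u:\ u\preceq v,\ u\text{ is not the root}\}\subseteq[n-1].$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $a$ and on fixed exponents. Throughout, $n$ is sufficiently large.

### 1.3 Ordering Procedures

A *branch* is a component of $T$ after the deletion of one edge. It is *small* if it has at most $n/4$ vertices. For each vertex $v$, define the polynomial
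$$Q_v(z)=\prod_{B\text{ small branch},\ v\in B}\Big(1+\frac z{|B|}\Big).$$
Given $K\ge n$, let $\zeta(v)$ be the unique positive solution of
$$z\,Q_v(z)=K.$$
The *branch ordering* $\hat\sigma_K$ sorts the vertices by decreasing $\zeta$. In all orderings, ties are broken uniformly at random.

Products of subtree sizes already appear in rumor centrality [11] and in the iterated Jordan centralities of [3]. Here the variable $z$ selects which branches matter: those much larger than $z$ contribute almost nothing.

For comparison, let $\phi(v)$ be the size of the smallest branch containing $v$, and let $v'$ be the neighbour of $v$ outside that branch. The Jordan ordering $\hat\sigma_J$ sorts by decreasing $\phi(v)$. The Jordan-2 ordering $\hat\sigma_{J,2}$ sorts by decreasing $\phi(v)\max(\phi(v),\phi(v'))$. Both are polynomially suboptimal for $M$.

**Proposition 1.1.** *In both models, $\mathbb E[M(\hat\sigma_J)]\gtrsim n^{1/(2-\gamma)}$. In the URRT model, $\mathbb E[M(\hat\sigma_{J,2})]\gtrsim n^{1/3}$.*

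*Proof.* Take $g=1$ for the first claim and $g=2$ for the second, and set $k=\lceil n^{(g-\gamma)/(g+1-\gamma)}\rceil$. Let $F\le k$ count the descendant subtrees of size $g$ at time $k$. By (1), a vertex arriving between $k/3$ and $2k/3$ is the root of one with probability bounded below. Hence $\mathbb EF\gtrsim k$.

Each of these disjoint subtrees is unchanged at time $n$ with probability $p\asymp(k/n)^{g-\gamma}\asymp1/k$. These events are pairwise negatively correlated, since $1-2x\le(1-x)^2$. By the second moment inequality, one occurs with probability at least $\mathbb E[Fp/(1+Fp)]\gtrsim1$.

The leaf of an unchanged subtree has the smallest possible score, so its expected rank over the tie-breaking is at least $n/2$. Thus $\mathbb E\rho\gtrsim n/k$. □

## 2 Combinatorics Preliminaries

In both models, the probability of a given growth sequence depends only on the final degrees. Given $T$, the order $\sigma$ is therefore uniform among the orders whose initial segments are connected. This is the shape exchangeability of Crane and Xu [7]. We use a standard continuous-time form of the hook formula [10] and of the sequential sampling of histories in [7].

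**Lemma 2.1.** *Consider a rooted forest with $m$ vertices. Let $E_u$ be independent standard exponentials, and set $X_v=\sum_{u\preceq v}E_u/s_u$. Sorting by increasing $X_v$ gives a uniform element of the $m!/\prod_us_u$ orders in which parents precede children. The sorted values are independent of this order, and are distributed as the order statistics of $m$ independent standard exponentials.*

*Proof.* View $X_v$ as the time at which $v$ is reached. After $j$ vertices are reached, the roots of the remaining forest have rates $s_u$ adding up to $m-j$. The next waiting time is exponential with rate $m-j$. Independently, the next vertex is $u$ with probability $s_u/(m-j)$. □

**Lemma 2.2.** *In both models, for $0<z\le n/4$ and $1\le k<n$,*
$$\mathbb P(\sigma(v)\le k\mid T)\le\frac{3\,e^{zk/(n-k)}}{Q_v(z)}.$$

*Proof.* Two intersecting branches are nested or cover $T$. The small branches containing $v$ thus form a chain $B_1\supsetneq\dots\supsetneq B_d$. Put $m_j=|B_j|$ and $B_0=T$. Let $L$ be the number of indices $j\ge1$ such that $B_j$ contains the root.

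Condition on the root, and generate $\sigma$ by applying Lemma 2.1 to the other vertices, with $X_{\rm root}=0$. Given any order with $\sigma(v)\le k$, the mean of $X_v$ is at most $k/(n-k)$. By Jensen's inequality,
$$e^{-zk/(n-k)}\,\mathbb P(\sigma(v)\le k\mid T,\text{root})\le\mathbb E[e^{-zX_v}\mid T,\text{root}]=\prod_{s\in A(v)}\Big(1+\frac zs\Big)^{-1}.$$
Since $m_j\in A(v)$ for $j>L$, the last product is at most $Q_v(z)^{-1}\prod_{j\le L}(1+z/m_j)$.

Let $\pi$ be the law of the root given $T$. For $u\in B_j$, let $u'$ be its neighbour in the direction of $T\setminus B_j$, and let $s(u)$ be the size of the side of $u$ when the edge $uu'$ is deleted. The count in Lemma 2.1 gives
$$\pi(u)=\pi(u')\,\frac{s(u)}{n-s(u)}.$$
Every $u'$ lies in $B_{j-1}$, and the sizes $s(u)$ associated with a given $u'$ add up to at most $m_j$. Summing over $u$ yields $\pi(B_j)\le\frac{m_j}{n-m_j}\pi(B_{j-1})$. Therefore
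$$\mathbb E\Big[\prod_{j\le L}\Big(1+\frac z{m_j}\Big)\,\Big|\,T\Big]\le\sum_{l=0}^d\prod_{j\le l}\frac{m_j+z}{n-m_j}\le\sum_{l\ge0}\Big(\frac23\Big)^l=3.\qquad\square$$

For $0<\theta<1$, define
$$N(z)=\#\{v:\zeta(v)\ge z\},\qquad U_\theta(z)=(K/z)^\theta\sum_vQ_v(z)^{-\theta}.$$
Note that $\zeta(v)\ge z$ implies $\hat\sigma_K(v)\le N(z)$.

**Lemma 2.3.** *In both models, for $0<z\le n/4$, $1\le k<n$ and $y\ge1$, we have $N(z)\le U_\theta(z)$ and*
$$\mathbb P\big(\exists v:\sigma(v)\le k,\ \zeta(v)<z/y\ \big|\ T\big)\le6\,e^{zk/(n-k)}\,\frac zK\,U_\theta(z)\,y^{-2(1-\theta)}.$$

*Proof.* The first bound holds because $\zeta(v)\ge z$ means $Q_v(z)\le K/z$. If $\zeta(v)<z/y$, then $Q_v(z/y)>yK/z\ge4$. Since $Q_v$ is convex on $[0,\infty)$ and $Q_v(0)=1$,
$$Q_v(z)\ge y\,(Q_v(z/y)-1)\ge\frac{y^2K}{2z}.$$
Such a vertex satisfies $Q_v(z)^{-1}\le Q_v(z)^{-\theta}(2z/(y^2K))^{1-\theta}$. Now sum Lemma 2.2 over these vertices. □

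The rest of this section concerns the URRT model. We recall two classical facts [2, 8]. In a URRT of size $m$, the subtrees of the root's children are independent URRTs given their sizes. The number $C_s$ of those with size $s$ is distributed, jointly in $s$, as the number of $s$-cycles in a uniform permutation of $m-1$ elements, so that
$$\mathbb E\prod_s\binom{C_s}{r_s}=\mathbb 1\Big\{\sum_s sr_s<m\Big\}\prod_s\frac{s^{-r_s}}{r_s!}.\tag{2}$$
Let $\Xi$ contain each $s\in[n-1]$ independently with probability $1/(s+1)$. Iterating $\mathbb EC_s=1/s$ gives, for $A\subseteq[n-1]$,
$$\mathbb E\,\#\{v:A(v)=A\}=\prod_{s\in A}\frac1s=n\,\mathbb P(\Xi=A).\tag{3}$$

**Lemma 2.4.** *Let $w_s\in[0,1]$, and let $Z_n=\sum_v\prod_{s\in A(v)}w_s$ in a URRT of size $n$. Then*
$$\mu_n:=\mathbb EZ_n=n\prod_{s<n}\frac{s+w_s}{s+1},\qquad\mathbb P(Z_n>8\mu_n\ln n)\le2n^{-4}.$$

*Proof.* The mean follows from (3), and it satisfies $\mu_{m+1}=\mu_m(1+w_m/m)$. Write $\ll$ for coefficientwise comparison of power series, and set $G_m(x)=\mathbb Ee^{xZ_m}$. By the binomial formula and (2),
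$$G_m(x)=e^x\,\mathbb E\prod_{s<m}G_s(w_sx)^{C_s}\ll H_m(x):=e^x\prod_{s<m}\exp\frac{G_s(w_sx)-1}s.$$
We claim that $H_m\ll(1-\mu_mx)^{-1}$. This is clear for $m=1$. If it holds for $m$, then $G_m(w_mx)-1\ll w_m\mu_mx/(1-\mu_mx)$. Since $e^y\ll(1-y)^{-1}$,
$$H_{m+1}(x)\ll\frac1{1-\mu_mx}\Big(1-\frac{w_m\mu_mx}{m(1-\mu_mx)}\Big)^{-1}=\frac1{1-\mu_{m+1}x}.$$
Hence $\mathbb Ee^{Z_n/(2\mu_n)}\le2$, and Markov's inequality concludes the proof. □

**Lemma 2.5.** *Let $b=\lfloor n^{1/4}\rfloor$, let $\mathcal F$ be any family of subsets of $[b]$, and put $q=\mathbb P(\Xi\cap[b]\in\mathcal F)$. In the URRT model, with probability at least $1-3n^{-4}$,*
$$\big|\#\{v:A(v)\cap[b]\in\mathcal F\}-qn\big|\le n^{4/5}.$$

*Proof.* Reveal subtree sizes downwards from the root, stopping at subtrees of size at most $\sqrt n$. The stopped subtrees are conditionally independent URRTs. By (3), one of size $m>b$ contributes a count in $[0,m]$ with mean $qm$. The squares of these sizes add up to at most $n^{3/2}$. By Hoeffding's inequality, their total contribution is within $n^{4/5}/2$ of its conditional mean, except with probability $2\exp(-n^{1/10}/2)$.

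Every remaining vertex satisfies $A(v)\cap(b,\sqrt n]=\emptyset$. Apply Lemma 2.4 with $w_s=\mathbb 1\{s\notin(b,\sqrt n]\}$, for which $\mu_n\le2n^{3/4}$. Except with probability $2n^{-4}$, there are at most $16n^{3/4}\ln n\le n^{4/5}/2$ such vertices. □

## 3 Uniform Attachment Model

Throughout this section, we set
$$\lambda=\sqrt{\ln n},\qquad\theta=\frac1\lambda,\qquad k(z)=\frac{\lambda n}z,\qquad\text{so that}\qquad S_n=\frac{e^{2\lambda+2}}{\lambda^2\sqrt{4\pi\lambda}}.$$

### 3.1 Upper Bound

**Theorem 3.1.** *In the URRT model, the branch ordering with $K=n\exp(3\lambda+\sqrt\lambda)$ satisfies*
$$\mathbb E[M(\hat\sigma_K)]\le(1+o(1))\,S_n.$$

We will show that the set $\{\zeta\ge z\}$ is likely to contain the first $k(z)$ vertices. The main task is to find its size.

Write $z=e^{\lambda t}$ with $t\ge1$, and let $|\delta|\le1$. Set
$$y_s=\theta\ln(1+z/s),\qquad w_s=e^{-y_s},\qquad\Pi(m)=\prod_{s\le m}\frac{s+w_s}{s+1},\qquad x=\lambda+3+\delta-t.$$
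For a set $A$ of integers,
$$\sum_{s\in A}y_s\le x\iff z\prod_{s\in A}(1+z/s)\le ne^{(3+\delta)\lambda}.\tag{4}$$
Let $Y=\sum_{s\in\Xi\cap[b]}y_s$. Finally, put
$$h(t)=\lambda e^{-t}\exp(1-\lambda e^{-t}),\qquad I=[\tfrac12\ln\lambda,\ 6\ln\lambda].$$
We have $h\le1$, with equality at $t=\ln\lambda$, and $h(t)\lesssim\lambda^{-5}$ outside $I$.

**Lemma 3.2.** *Uniformly in $t\ge1$, $m\ge z$ and $|\delta|\le1$,*
$$ne^x\,\Pi(m)=\sqrt{4\pi\lambda}\;h(t)\,S_n\,k(z)\,e^{\delta+O(e^{-t}+\theta)}.\tag{5}$$
*Uniformly in $t\in I$ and $|\delta|\le1$,*
$$n\,\mathbb P(Y\le x)\le(e^\delta+o(1))\,S_n\,k(z),\tag{6}$$
*with asymptotic equality at $t=\ln\lambda$.*

*Proof.* For $s\le z$, we have $w_s=(s/z)^\theta+O(\theta s/z)$ and $w_s\le e^{-t}s^\theta$. A comparison with an integral gives
$$\sum_{s\le z}\frac{w_s}s=\lambda(1-e^{-t})+O(e^{-t}+\theta),\qquad\sum_{s\le z}\frac{w_s^2}{s^2}=O(e^{-t}).\tag{7}$$
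Also, $\prod_{s\le z}\frac s{s+1}=1/(\lfloor z\rfloor+1)$. For $s>z$ we have $1-w_s\le\theta z/s$, so these factors contribute $e^{O(\theta)}$. Thus
$$\Pi(m)=z^{-1}\exp\big(\lambda-\lambda e^{-t}+O(e^{-t}+\theta)\big),$$
which is (5).

Now let $t\in I$, so that $z\le b$. Define $\tilde{\mathbb P}$ by its density $e^{-Y}/\Pi(b)$. Under this law, each $s\le b$ belongs to $\Xi$ independently with probability $p_s=w_s/(s+w_s)\le1/2$. Moreover,
$$\mathbb P(Y\le x)=e^x\,\Pi(b)\,\tilde{\mathbb E}f(x-Y),\qquad f(y)=e^{-y}\mathbb 1\{y\ge0\}.\tag{8}$$
We evaluate the last expectation by the method of Stone's local limit theorem [12].

If $g(0)=0$ and $g(y)e^{-y}$ is bounded and Lipschitz on $[0,\infty)$, then
$$\sum_{s\le b}p_s\,g(y_s)=\lambda\int_0^tg(y)e^{-y}\,dy+O(1),\tag{9}$$
with a constant depending only on these two bounds. To see this, first replace $p_s$ by $w_s/s$, at a cost $O(s^{-2})$ per term. The terms with $s>z$ are $O(\theta z/s^2)$. For $s\le z$, replacing $y_s$ by $\theta\ln(z/s)$ costs $O(\theta/z)$ per term. The resulting summand has derivative $O(s^{-2})$, so its sum is within $O(1)$ of its integral.

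Apply (9) to $g(y)=y,\ y^2,\ y^3$. Since $\sum p_s^2y_s^2=O(1)$, we obtain
$$\tilde{\mathbb E}Y=\lambda-\lambda(1+t)e^{-t}+O(1),\qquad\widetilde{\operatorname{Var}}\,Y\sim2\lambda,\qquad\sum_{s\le b} p_sy_s^3=O(\lambda).$$
By Lyapunov's theorem, $(Y-\tilde{\mathbb E}Y)/\sqrt{2\lambda}$ is asymptotically standard normal, along any choice of $t\in I$. Taking $g(y)=(1-\cos uy)/u^2$ in (9) gives, uniformly in $u$,
$$|\tilde{\mathbb E}e^{iuY}|\le\exp\Big(-\frac12\sum_{s\le b}p_s(1-\cos uy_s)\Big)=\exp\Big(-\frac{\lambda u^2}2\Big[\frac1{1+u^2}+o(1)\Big]\Big).$$
On each bounded interval, this is at most $e^{-c\lambda u^2}$ for some $c>0$.

Let $f_0$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, rescaling of $u$ by $\sqrt{2\lambda}$, and dominated convergence give
$$\sqrt{4\pi\lambda}\ \tilde{\mathbb E}f_0(x-Y)=e^{-(x-\tilde{\mathbb E}Y)^2/(4\lambda)}\int f_0+o(1),\tag{10}$$
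uniformly in $x$ and $t\in I$. The truncated exponential $f$ has a minorant and a majorant of this type whose integrals are arbitrarily close (Graham and Vaaler [9]). So (10) also holds for $f$, whose integral is $1$.

Combining (5), (8) and (10) proves (6). At $t=\ln\lambda$ we have $h(t)=1$ and $x-\tilde{\mathbb E}Y=O(1)$, which gives the equality. □

*Proof of Theorem 3.1.* Take $\delta=\lambda^{-1/2}$, so that $(K/z)^\theta=e^x$. Consider the grid of points $z=(n/4)e^{-j\theta}$, $j\ge0$, that are at least $e^\lambda$. It has at most $\lambda^3$ points.

**Sizes of the sets $\{\zeta\ge z\}$.** Each $s\in A(v)$ with $s\le n/4$ is the size of a small branch containing $v$. Hence
$$Q_v(z)\ge\prod_{s\in A(v),\ s\le n/4}(1+z/s).$$
At every grid point, apply Lemma 2.4 with the weights $w_s$ for $s\le n/4$ and weight $1$ otherwise. At grid points with $t\in I$, also apply Lemma 2.5 to condition (4). By Lemma 3.2, with probability $1-O(\lambda^3n^{-4})$, all grid points satisfy
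$$U_\theta(z)\lesssim\lambda^{5/2}h(t)\,S_nk(z)\lesssim e^{2\lambda}k(z),\tag{11}$$
and those with $t\in I$ satisfy $N(z)\le(1+o(1))S_nk(z)$. Here we used that $n^{4/5}=o(k(z))$ for $t\in I$.

These inequalities depend only on $T$. Since $M\le n$, the event that they fail contributes $o(1)$ to $\mathbb EM$. We now fix a tree satisfying them.

At grid points with $t\notin I$, we have $N(z)\le U_\theta(z)\lesssim\lambda^{-5/2}S_nk(z)$. In particular $N(n/4)\le S_n$, because $k(n/4)=4\lambda$. Consecutive grid points have ratio $1+o(1)$, and below the grid we have $S_nk(z)\ge n$. By monotonicity,
$$N(z)\le(1+o(1))\,S_n\,k(z)\qquad\text{for all }0<z\le n/4.\tag{12}$$

**Early vertices with low scores.** Let $\Gamma$ be the maximum of $z/\zeta(v)$ over grid points $z$ and vertices with $\sigma(v)\le k(z)$. On the grid, $zk(z)/(n-k(z))\le\lambda+1$. Lemma 2.3 and (11) give, for $y\ge1$,
$$\mathbb P(\Gamma>y\mid T)\lesssim\lambda^3\,e^{3\lambda}\,\frac{\lambda n}K\,y^{-3/2}=\lambda^4e^{-\sqrt\lambda}\,y^{-3/2}.$$
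Therefore $\mathbb E[\Gamma\,\mathbb 1\{\Gamma>1\}\mid T]=o(1/\lambda)$.

**Conclusion.** We distinguish three ranges of arrival times.

- If $\sigma(v)>ne^{-\lambda}$, then $\hat\sigma_K(v)/\sigma(v)\le e^\lambda\le S_n$.
- If $4\lambda<\sigma(v)\le ne^{-\lambda}$, some grid point satisfies $\sigma(v)\le k(z)\le e^\theta\sigma(v)$. By (12), $\hat\sigma_K(v)/\sigma(v)\le(1+o(1))S_n\max(1,\Gamma)$.
- If $\sigma(v)\le4\lambda$, then $\hat\sigma_K(v)\le N(n/4)\le S_n$ when $\Gamma\le1$. Otherwise, (12) gives $\hat\sigma_K(v)\le5\lambda S_n\Gamma$.

Altogether,
$$\rho(\hat\sigma_K)\le S_n\big(1+o(1)+5\lambda\,\Gamma\,\mathbb 1\{\Gamma>1\}\big).$$
Taking expectations proves the theorem. □

### 3.2 Lower Bound

**Theorem 3.3.** *In the URRT model, for every fixed $\varepsilon\in(0,1)$,*
$$\inf_{\hat\sigma}\ \mathbb P\big(\rho(\hat\sigma)\ge e^{-2\varepsilon}S_n\big)\longrightarrow1.$$
*Consequently, $\inf_{\hat\sigma}\mathbb E[M(\hat\sigma)]\ge(1-o(1))S_n$. Both statements hold even if the estimator is given the root.*

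*Proof.* Take $t=\ln\lambda$ and $\delta=-\varepsilon$. Then $z=\lambda^\lambda$ and $k:=k(z)=n^{1-o(1)}$. We exhibit more candidates for the first $k$ arrivals than an estimator can place in its first $e^{-2\varepsilon}S_nk$ positions. We then show that one of the omitted candidates does arrive by time $k$.

**Counting candidates.** Call $v$ a *candidate* if $A=A(v)\cap[b]$ satisfies (4) and
$$\big|\,|A\cap[1,z]|-\lambda\,\big|\le\lambda^{7/8},\qquad\sum_{s\in A}\min\Big(\frac sz,\frac zs\Big)\le\lambda^{3/4}.\tag{13}$$
Consider $A=\Xi\cap[b]$ under $\tilde{\mathbb P}$. By (7), $|A\cap[1,z]|$ has mean $\lambda+O(1)$ and variance $O(\lambda)$. The sum in (13) has mean $O(1)$, since $p_s\le1/s$. So (13) fails with probability $O(\lambda^{-3/4})$.

The expectation in (8) is asymptotic to $(4\pi\lambda)^{-1/2}$, and $f\le1$. Imposing (13) therefore changes it by a factor $1+o(1)$. By Lemmas 3.2 and 2.5, with probability tending to one, the number of candidates is
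$$(e^{-\varepsilon}+o(1))\,S_nk.$$
Also, (3) gives $\mathbb E\sum_v2^{|A(v)|}=n(n+1)/2$. Hence, with probability tending to one, $|A(v)|\le4\lambda^2$ for all $v$.

Condition on a rooted tree with these two properties, and on the output of the estimator. All estimates below are uniform in this conditioning. For some $c_\varepsilon>0$, at least $2c_\varepsilon S_nk$ candidates satisfy $\hat\sigma(v)>e^{-2\varepsilon}S_nk$. Call them *omitted*.

**Removing the large ancestors.** Generate $\sigma$ by Lemma 2.1, applied to the non-root vertices. Write $X_v=X_v^++X_v^-$, where $X_v^+$ collects the terms with $s_u>z$. For a candidate,
$$z\,\mathbb EX_v^+\le\lambda^{3/4}+4\lambda^2z/b\le2\lambda^{3/4}.$$
Apply Markov's inequality twice. With probability at least $1-4\lambda^{-1/8}$, at least half of the omitted candidates have $zX_v^+\le\lambda^{7/8}$. Condition on clocks $(E_u)_{s_u>z}$ for which this holds, and call the set of these candidates $\mathcal O$. Then $|\mathcal O|\ge c_\varepsilon S_nk$.

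**One candidate.** Put $\tau=(\lambda-2\lambda^{7/8})/z$. For $v\in\mathcal O$, let $m_1,\dots,m_d$ be the elements of $A(v)\cap[1,z]$. The simplex $\{r_j\ge0,\ \sum_jr_j\le\tau\}$ has volume $\tau^d/d!$, and each coordinate has average $\tau/(d+1)$ on it. Integrating the density $\prod_jm_je^{-m_jr_j}$ and using Jensen's inequality,
$$\mathbb P(X_v^-\le\tau)\ge\frac{(z\tau)^d}{d!}\cdot\prod_{j=1}^d\frac{m_j}z\cdot\exp\Big(-\frac{z\tau}{d+1}\sum_{j=1}^d\frac{m_j}z\Big).$$
By (13) and Stirling's formula, the first factor is $e^{\lambda+o(\lambda)}$ and the third is $e^{-o(\lambda)}$. By (4), the second is at least $(z/n)e^{-(3-\varepsilon)\lambda}$. Since $S_nk=(n/z)e^{2\lambda+o(\lambda)}$,
$$\sum_{v\in\mathcal O}\mathbb P(X_v^-\le\tau)\ge e^{\varepsilon\lambda-o(\lambda)}.\tag{14}$$

**Some candidate arrives early.** Call a maximal descendant subtree of size at most $z$ a *block*. Blocks are disjoint and cover $\mathcal O$. The variables
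$$H_B=\#\{v\in\mathcal O\cap B:\ X_v^-\le\tau\}$$
are independent. By Lemma 2.1 applied to $B$, each $H_B$ is at most a binomial variable with mean at most $z\tau\le\lambda$. Hence $\mathbb P(H_B>\lambda^2)\le(e/\lambda)^{\lambda^2}\le1/n$, and
$$\mathbb EH_B\le\lambda^2\,\mathbb P(H_B\ge1)+|B|/n.$$
By (14), $\sum_B\mathbb P(H_B\ge1)\to\infty$. By independence, with probability tending to one, some $v\in\mathcal O$ satisfies
$$X_v\le(\lambda-\lambda^{7/8})/z.$$

Now drop the conditioning on the clocks. By Lemma 2.1, the number of non-root vertices satisfying this inequality is binomial, with mean at most $k(1-\lambda^{-1/8})$. By Chebyshev's inequality, it is at most $k-1$ with probability tending to one. When both events hold, the vertex $v$ has $\sigma(v)\le k$ and $\hat\sigma(v)>e^{-2\varepsilon}S_nk$. □

**Remark (concentration).** Theorems 3.1 and 3.3 together show that $M(\hat\sigma_K)/S_n\to1$ in $L^1$.

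## 4 Affine Attachment Model

### 4.1 Context

Fix $a>-1$, so that $0<\gamma<1$. We need a substitute for Lemma 2.4.

Give a vertex of degree $d$ the weight $\gamma(d+a)$. A *planted tree* grows by the affine rule from a single root that carries one extra edge. At size $m$, its total weight is $m-\gamma$.

In this subsection we name vertices by their arrival times. We delete the edge $\{1,2\}$ and root the two components at $1$ and $2$. The sizes $s_u$ refer to this forest. The subtree of each $u$ is a branch of $T$ and, given $s_u$, is a planted tree. Likewise, in a planted tree, the subtrees of the root's children are planted trees given their sizes.

We use a standard urn computation. Suppose that a weight $W$ increases by $\beta$ at time $m$ with probability $W/(m-c)$. Then each step multiplies the expectation of $W(W+\beta)\cdots(W+(q-1)\beta)$ by $1+q\beta/(m-c)$. Taking $\beta=1$ and $\beta=\gamma$ gives the following bounds for every fixed $q$.

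- In either kind of tree, the subtree of a vertex born at time $j$ has, at time $m$, a size of $L^q$ norm $O(m/j)$.
- In a planted tree of size $m$, the number of children of the root has $L^q$ norm $O(m^\gamma)$.

**Lemma 4.1.** *Fix $0<\theta<\gamma$. For $1\le z\le n/4$,*
$$\Big\|\sum_vQ_v(z)^{-\theta}\Big\|_2\lesssim n\,z^{\gamma-\theta-1}.$$

*Proof.* In a planted tree, let $J_l$ be the birth time of the $l$-th child of the root. Let $D_l$ be the size of its subtree at time $m$, with $D_l=0$ if $J_l>m$. The degree bound gives $\mathbb P(J_l\le j)\lesssim(j^\gamma/l)^q$ for every $q$. Hence $l^{1/\gamma}/J_l$ has all moments bounded uniformly in $l$. Conditioning on $J_l$, we get
$$\|D_l\|_q\lesssim x_l:=m\,l^{-1/\gamma}\qquad\text{for every }q.$$
Since $D_l$ is an integer, $D_l^\theta\le D_l$. Minkowski's inequality and a comparison with integrals give, for all $r>0$,
$$\Big\|\sum_lD_l^\theta\Big\|_2\lesssim\sum_l\min(x_l^\theta,x_l)\lesssim m^\gamma,\tag{15}$$
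$$\Big\|\sum_l\min(D_l,r)^{\gamma+\theta}\Big\|_2\lesssim\sum_l\min(x_l,r)^{\gamma+\theta}\lesssim r^\theta m^\gamma.\tag{16}$$

Let $C$ be a constant valid in both bounds, and choose $\eta\in(0,1)$ with $C\eta^\theta\le1/2$. Define recursively
$$W_u=\sum_{v\text{ child of }u,\ s_v\le\eta z}(s_v/z)^\theta\,(1+W_v).$$
We claim that, at the root of a planted tree of size $m$,
$$\|W\|_2\le2Cz^{-\theta}m^\gamma.\tag{17}$$
This holds for $m=1$. For larger $m$, condition on the $D_l$, and apply Minkowski's inequality and the induction hypothesis. By (15), and by (16) with $r=\eta z$,
$$\|W\|_2\le Cz^{-\theta}m^\gamma+2Cz^{-2\theta}\cdot C(\eta z)^\theta m^\gamma\le2Cz^{-\theta}m^\gamma.$$

Call $u$ *large* if $u\le2$ or $s_u>\eta z$. For any other vertex $v$, keep in $Q_v$ only the subtrees on the path to $v$ strictly below its nearest large ancestor. This shows that
$$\sum_vQ_v(z)^{-\theta}\le\sum_{u=1}^n(1+W_u)\,\mathbb 1\{u\text{ is large}\}.$$
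Condition on $s_u$ and use (17). For $u\le n/z$, the $u$-th term has $L^2$ norm $O(z^{-\theta}(n/u)^\gamma)$. For $u>n/z\ge4$, being large means $s_u>\eta z$, in which case
$$1+2Cz^{-\theta}s_u^\gamma\lesssim z^{\gamma-\theta}(s_u/z)^2.$$
The $u$-th term then has norm $O(z^{\gamma-\theta}(n/(uz))^2)$. Each of the two ranges sums to $O(nz^{\gamma-\theta-1})$. □

### 4.2 Upper Bound

**Theorem 4.2.** *In the AA model with fixed $a>-1$, the branch ordering with $K=n^{2/(2-\gamma)}$ satisfies*
$$\mathbb E[M(\hat\sigma_K)]\lesssim n^{\gamma/(2-\gamma)}=n^{1/(2a+3)}.$$

*Proof.* Let $k$ range over the powers of two in $[4,n/2]$, and put $z_k=n/k$. Let $\varepsilon=\min(\gamma,1-\gamma)/4$. Set $\theta_k=\gamma/2-\varepsilon$ if $z_k\le\sqrt K$, and $\theta_k=\gamma/2+\varepsilon$ otherwise. Both values lie in $(0,\min(\gamma,1/2))$. Since $n=K^{1-\gamma/2}$, Lemma 4.1 gives
$$\Big\|\frac{z_k}K\,U_{\theta_k}(z_k)\Big\|_2\lesssim\Big(\frac{z_k}{\sqrt K}\Big)^{\gamma-2\theta_k}=\min\Big(\frac{z_k}{\sqrt K},\frac{\sqrt K}{z_k}\Big)^{2\varepsilon}.$$
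These bounds form two geometric series. Thus $V=\sum_k(z_k/K)\,U_{\theta_k}(z_k)$, which is a function of $T$, satisfies $\|V\|_2\lesssim1$.

By Lemma 2.3, $N(z_k)\le VK/z_k$. Using monotonicity, and $N\le n\le K$ for $z<4$, we obtain
$$N(z)\le4(1+V)K/z\qquad\text{for all }0<z\le n/4.$$

Let $\Gamma$ be the maximum of $1$ and of the ratios $z_k/\zeta(v)$ with $\sigma(v)\le k$. As $z_kk/(n-k)\le2$, Lemma 2.3 gives
$$\mathbb P(\Gamma>y\mid T)\le6e^2\,V\,y^{-(2-\gamma-2\varepsilon)}\qquad(y\ge1).$$
Since $2-\gamma-2\varepsilon>1$, it follows that $\mathbb E[\Gamma\mid T]\lesssim1+V$.

If $\sigma(v)\le n/4$, choose $k$ with $\sigma(v)\le k\le4\sigma(v)$. Then
$$\hat\sigma_K(v)\le N(z_k/\Gamma)\le16\,(1+V)\,\Gamma\,\frac Kn\,\sigma(v).$$
For $\sigma(v)>n/4$, the right-hand side exceeds $n$, so it bounds $\hat\sigma_K(v)$ as well. Hence
$$\mathbb E[\rho(\hat\sigma_K)]\lesssim\frac Kn\,\mathbb E(1+V)^2\lesssim n^{\gamma/(2-\gamma)}.\qquad\square$$

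### 4.3 Lower Bound

The lower bounds of [4, 6] exchange the arrival times of two leaves. We apply this idea to all the leaves attached to an initial segment at once.

**Theorem 4.3.** *In the AA model with fixed $a>-1$,*
$$\inf_{\hat\sigma}\mathbb E[M(\hat\sigma)]\gtrsim n^{1/(2a+3)}.$$

*Proof.* Let $2\le k\le n/2$. Let $L$ count the leaves of $T$ that arrived after time $k$ and are attached to one of the first $k$ vertices.

By the urn computation with $\beta=\gamma$, the expected total weight of the first $k$ vertices at time $j\ge k$ is of order $k(j/k)^\gamma$. A vertex arriving after time $n/2$ therefore attaches to them with probability $\gtrsim(k/n)^{1-\gamma}$. By (1), it then remains a leaf with probability bounded below. So, for some $c=c(a)>0$,
$$\mathbb EL\ge c\,n^\gamma k^{1-\gamma}.$$

Condition on $T$, on the first $k$ arrivals, and on the output of the estimator. The $L$ leaves are isolated vertices of the remaining forest. Their arrival times are therefore a uniform sample without replacement from $\{k+1,\dots,n\}$. At least $L/2$ of them have estimated rank at least $L/2$. The probability that none of these arrives by time $2k$ is at most $e^{-kL/(2n)}$. Since $xe^{-x}\le1$,
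$$\mathbb E[\rho(\hat\sigma)]\ge\mathbb E\Big[\frac L{4k}\big(1-e^{-kL/(2n)}\big)\Big]\ge\frac1{4k}\Big(\mathbb EL-\frac{2n}k\Big).$$

Take $k=\lceil\kappa\,n^{(1-\gamma)/(2-\gamma)}\rceil$, where $c\kappa^{2-\gamma}=4$. Then $\mathbb EL\ge4n/k$, and
$$\mathbb E[\rho(\hat\sigma)]\ge\frac{\mathbb EL}{8k}\ge\frac c8\Big(\frac nk\Big)^\gamma\gtrsim n^{\gamma/(2-\gamma)}.$$
The result follows from $M\ge\rho-1$. □
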